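# The Price of Non-Gaussianity in Causal Structure Recovery with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that recover causal structure with latent variables rely on pure children, on non-Gaussian noise, or on both. Identifiability theorems offer these assumptions as alternatives, but do not say what each costs in data. In this paper, we determine that cost for any two fixed linear acyclic models, with latent variables in arbitrary positions. We assume sub-Gaussian noises and compact sets of generic parameters, and we require a chosen subset of the noises to be at Kolmogorov distance at least $\delta$ from the Gaussian. As $\delta\to0$, the worst-case number of samples needed to tell the models apart is bounded, $\Theta(\delta^{-2})$, $\exp(\Theta(\delta^{-2}))$, or infinite. A d-separation criterion decides between the two middle regimes. If every variable in the chosen subset is latent or has a latent parent, then either covariances alone suffice or exponentially many samples are necessary. We also show that, with unit loadings, order $\delta^{-2}/\log(1/\delta)$ pure children per latent variable are necessary and sufficient to distinguish latent graphs that can share a covariance matrix from polynomially many samples.

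## 1 Introduction

The variables that a scientist wants to reason about are often measured only through their effects. In linear models, two kinds of assumption make the causal structure over such latent variables identifiable. Graphical assumptions, typically the existence of pure children, create constraints on the covariance matrix (Silva et al., 2006). Distributional assumptions, typically non-Gaussianity, create constraints beyond it (Shimizu et al., 2006; Hoyer et al., 2008). Many works have used the second kind to weaken the first (Cai et al., 2019; Xie et al., 2020; Adams et al., 2021). Dai et al. (2026) characterized equivalence of non-Gaussian models with no pure children at all.

Li et al. (2024) made the trade explicit. Motivated by the fact that real variables can be nearly Gaussian, they proved identifiability in two cases. Their Case I allows any noise distribution but needs a pure child for each latent variable. Their Case II drops that child and asks for some measurement noises to be non-Gaussian. Neither case contains the other.

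Identifiability cannot compare the two cases, because it treats a nearly Gaussian noise like any other non-Gaussian one. Suppose that a noise is $\delta$-far from Gaussian. If it were observed, a Kolmogorov–Smirnov test would detect this from about $\delta^{-2}$ samples. We ask how many samples are needed to turn the same departure into a causal conclusion.

The answer depends sharply on the graphs. When covariances do not settle the question, telling $O_1\to O_2$ from $O_2\to O_1$ takes $\Theta(\delta^{-2})$ samples, whereas telling it from $O_1\leftarrow L\to O_2$ takes $\exp(\Theta(\delta^{-2}))$. The second rate holds although the first model lets us recover both of its noises exactly. The reason is that several noises of the confounded model can oscillate in step and imitate one independent non-Gaussian source.

We make three contributions, all for fixed graphs, sub-Gaussian noises and compact sets of generic parameters. First, we prove that exactly four regimes of sample complexity occur, and we characterize each (Theorem 1). Second, we show that the non-Gaussianity used in Case II is exponentially expensive whenever it is needed (Corollary 1). Third, for indicators with unit loadings, we find how many pure children make the cost polynomial (Theorem 2).

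## 2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph (DAG) on $\mathbf V=\mathbf L\cup\mathbf O$, where $\mathbf L$ is latent and $\mathbf O$ is observed. We require only that each latent variable has an observed descendant. Each variable follows
$$V_v=\sum_{u\in\mathrm{Pa}(v)}b_{uv}V_u+\sigma_v\xi_v,\qquad\sigma_v>0,\tag{1}$$
with independent noises $\xi_v$. For the parameter $\theta=(b,\sigma)$, we write $\mathbf O=A\xi$. The matrix $A$ has columns $a_v$, and $\Sigma=AA^\top$ is positive definite.

Fix $K>1$. A noise is *admissible* if it has mean 0, variance 1, and $\mathbb Ee^{t\xi}\le e^{Kt^2/2}$ for all real $t$. All noises below are admissible. With $Z$ standard normal, the *non-Gaussianity* of $\xi$ is
$$\mathrm{NG}(\xi)=\sup_x|\Pr(\xi\le x)-\Pr(Z\le x)|.$$

A combination $y^\top\xi$ is a linear function of $\mathbf O$ exactly when $y$ lies in the row space of $A$. Solving (1) for $\xi$ and collecting the coefficient of each latent variable gives
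$$y\in\mathrm{row}(A)\iff \frac{y_u}{\sigma_u}=\sum_{v\in\mathrm{Ch}(u)}b_{uv}\frac{y_v}{\sigma_v}\quad\text{for all }u\in\mathbf L.\tag{2}$$

**Definition 1.** *(Residual set)* Let $O\in\mathbf O$ and $\mathbf P\subset\mathbf O\setminus\{O\}$. The residual set $D(O|\mathbf P)$ contains each vertex $v$ such that a new root pointing only to $v$ would be d-connected to $O$ given $\mathbf P$. The *residual vector* $y$ is defined by writing the least-squares residual of $O$ on $\mathbf P$ as $y^\top\xi$.

**Definition 2.** *(Regular parameter)* A parameter is regular if the following hold, where (b) and (c) range over all $(O,\mathbf P)$.

- (a) No edge coefficient and no column of $A$ is zero. Two columns are parallel only if they are parallel for every parameter.
- (b) The support of $y$ is $D=D(O|\mathbf P)$.
- (c) For every latent $u$ and every nonzero $\alpha\in\{0,\pm1,\pm2\}^{\mathrm{Ch}(u)\cap D}$, we have $\sum_v\alpha_vb_{uv}y_v/\sigma_v\ne0$.

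Regularity plays the role of faithfulness, and it excludes no graph.

**Lemma 1.** *For every $\mathcal G$, the non-regular parameters lie in the zero set of a nonzero polynomial.*

**Definition 3.** *(Hypothesis and cost)* A hypothesis is a triple $(\mathcal G,\mathbf S,\Theta)$, where $\mathbf S\subset\mathbf V$ and $\Theta$ is a nonempty compact set of regular parameters. It contains every law of $\mathbf O$ with $\theta\in\Theta$ and $\mathrm{NG}(\xi_v)\ge\delta$ for all $v\in\mathbf S$. For two hypotheses $(\mathcal G_i,\mathbf S_i,\Theta_i)$, $i=0,1$, on the same observed variables, the cost $N(\delta)$ is the least number of i.i.d. samples for which some test errs with probability at most $1/3$ under every law in either hypothesis.

Noises outside $\mathbf S$ may be Gaussian or not. The two graphs may have different numbers of latent variables.

**Definition 4.** *(Tie)* A tie is a pair $(\theta_0,\theta_1)\in\Theta_0\times\Theta_1$ with $\Sigma_0=\Sigma_1$. It is *matched* if, for $i=0,1$, every column of $A_i$ indexed by $\mathbf S_i$ is parallel to some column of $A_{1-i}$.

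Throughout, $\delta$ is sufficiently small. The constants $c,C>0$ may change from line to line and depend only on $K$ and the two triples.

## 3 The Cost of Discriminating Two Structures

Section 3.1 gives the test behind all our upper bounds. Sections 3.2 and 3.3 treat the two ways in which non-Gaussianity can break a tie.

### 3.1 A Single Test

For laws $\mu_0,\mu_1$ with characteristic functions $\varphi_0,\varphi_1$, let
$$d(\mu_0,\mu_1)=\sup_{H\text{ half-space}}|\mu_0(H)-\mu_1(H)|+\max_{|\alpha|\le3}\sup_t\frac{|\partial^\alpha(\varphi_0-\varphi_1)(t)|}{(1+|t|)^{1/2}}.$$

**Lemma 3** below uses only moment bounds, so we state it together with the graphical lemma that follows it in the argument.

**Definition 5.** *(Exposed variable, split)* A variable is *exposed* if it and all its parents are observed. A graph *splits* $(O,\mathbf P)$ if its residual set $D(O|\mathbf P)$ is disconnected when we keep only the edges inside that set whose tail is latent, and ignore directions. Two hypotheses are *split* if, for some $i$ and some $O\in\mathbf S_i$ exposed in $\mathcal G_i$, the other graph splits $(O,\mathrm{Pa}^{\mathcal G_i}(O))$.

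This condition involves no parameters and can be checked in polynomial time. Write $\circ$ for the entrywise product.

**Lemma 2.** *Let $\theta$ be regular, and let $y$ be the residual vector of $(O,\mathbf P)$.*

1. *If $\mathcal G$ splits $(O,\mathbf P)$, then $y$ is a sum of two nonzero vectors of $\mathrm{row}(A)$ that have disjoint supports and depend continuously on $\theta$.*
2. *Otherwise, for $\chi\in\{0,\pm1\}^{D(O|\mathbf P)}$, we have $\chi\circ y\in\mathrm{row}(A)$ if and only if $\chi$ is constant.*

**Lemma 3.** *The empirical law $\hat\mu$ of $N$ samples from $\mu$ satisfies $\mathbb E\,d(\hat\mu,\mu)\le C/\sqrt N$, where $C$ depends only on the dimension and on finitely many moments of $\mu$.*

Our test selects the hypothesis nearer to $\hat\mu$. If the hypotheses are at distance at least $\varepsilon$, Markov's inequality gives $N(\delta)\le C\varepsilon^{-2}$. Second derivatives at the origin show that $\|\Sigma_0-\Sigma_1\|\le Cd(\mu_0,\mu_1)$. By compactness, $N(\delta)$ is therefore bounded when there is no tie.

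### 3.2 Breaking Ties: The Split Case

Suppose that $O$ is exposed in $\mathcal G_0$. Under $\mathcal G_0$, its residual is a single noise, independent of every linear form uncorrelated with it. A graph that splits this residual makes it a sum of two independent observable parts. Only a Gaussian variable can do both, and this fact is stable.

**Lemma 4.** *Let $O$ be exposed in $\mathcal G_0$, and let $\mathcal G_1$ split $(O,\mathrm{Pa}^{\mathcal G_0}(O))$. Let $\mu_i$ be generated by $\mathcal G_i$ with $\theta_i\in\Theta_i$. Let $f$ be the characteristic function of the noise $W$ of $O$ in model 0.*

1. *There is $C_0$ such that, for $T\in[1,\infty]$, if all derivatives of $\varphi_0-\varphi_1$ of order at most 3 are bounded by $\varepsilon(1+|t|)$ on $|t|\le C_0T$, then $|f(s)-e^{-s^2/2}|\le C\varepsilon|s|^3(1+|s|)$ on $|s|\le T$.*
2. $\mathrm{NG}(W)\le Cd(\mu_0,\mu_1)$.

**Proposition 1.** *If the hypotheses are split, then $N(\delta)\le C\delta^{-2}$. If they have a tie, then $N(\delta)\ge c\delta^{-2}$.*

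### 3.3 Breaking Ties: The Unsplit Case

The central step is that splitting is the only affordable way to break a tie.

**Proposition 2.** *If the hypotheses have a tie and are not split, then they contain laws at total variation distance at most $\exp(-c\delta^{-2})$.*

We multiply Gaussian noise densities by cosines of frequency about $1/\delta$. The oscillation of a noise that is not exposed is averaged out by the other noises. The oscillation of an exposed noise remains visible, so the rival model has to reproduce it. It does so by letting all noises in the residual set oscillate at frequencies proportional to $y$. Lemma 2(2) ensures that this creates no other visible frequency.

**Proposition 3.** *If no tie is matched, then $N(\delta)\le\exp(C\delta^{-2})$. If some tie is matched, the two hypotheses contain a common law.*

These results give the classification.

**Theorem 1.** *For any two hypotheses as in Definition 3, exactly one row of the following table applies as $\delta\to0$.*

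| Condition | Cost $N(\delta)$ |
|---|---|
| There is no tie | $O(1)$ |
| There is a tie, and the hypotheses are split | $\Theta(\delta^{-2})$ |
| There is a tie, none is matched, and the hypotheses are not split | $\exp(\Theta(\delta^{-2}))$ |
| There is a matched tie | $\infty$ |

Hypotheses cannot be split unless some $\mathbf S_i$ contains an exposed variable. This has the following consequence.

**Corollary 1.** *Suppose that, for $i=0,1$, every variable of $\mathbf S_i$ is latent or has a latent parent in $\mathcal G_i$. Then either covariances separate the hypotheses, with no need for non-Gaussianity, or $N(\delta)\ge\exp(c\delta^{-2})$.*

Assumption 3(a) of Li et al. (2024) places non-Gaussianity only on children of latent variables, so Corollary 1 covers their Case II. It also covers all models in which every observed variable has a latent parent, even when all noises are non-Gaussian.

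### 3.4 Discussion

**Example 1.** *(One pure child)* Let both graphs contain $L_1\to L_2$, $L_1\to O_3,O_4$ and $L_2\to O_5,O_6$, and let $\mathbf S_i=\mathbf O$. The remaining edges are
$$\mathcal G_0:\ L_1\to O_1,O_2\text{ and }O_1\to O_2,\qquad\mathcal G_1:\ L_1\to L_3\text{ and }L_3\to O_1,O_2.$$
Both models belong to Case II. In the terminology of Li et al., $\{O_1,O_2\}$ is a pseudo-pure pair in $\mathcal G_0$ and a pure pair in $\mathcal G_1$.

Regressing $O_1$ on $L_1$, and $O_2$ on $(L_1,O_1)$, maps each $\theta_1$ to a $\theta_0$ with the same covariance. This map is real-analytic and its image has an interior point. By Lemma 1, almost every $\theta_1$ thus gives a regular pair. Let $\Theta_0\times\Theta_1$ contain such a pair. No tie is matched, because $\mathcal G_1$ has a noise that affects only $O_1$ and $\mathcal G_0$ does not. Hence $N(\delta)=\exp(\Theta(\delta^{-2}))$.

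Now give the latent parent of $O_1$ one more pure child $O_7$ in each graph. The difference
$$\mathrm{Cov}(O_1,O_7)\mathrm{Cov}(O_3,O_4)-\mathrm{Cov}(O_1,O_3)\mathrm{Cov}(O_4,O_7)$$
vanishes in the first graph and is nonzero in the second. There is no longer a tie, and the cost falls to $O(1)$.

**Example 2.** *(Direction and confounding)* Let all noises be $\delta$-far from Gaussian, and suppose that there is a tie. In $O_1\to O_2$, both variables are exposed. The reversed graph splits $(O_1,\emptyset)$, so finding the direction costs $\Theta(\delta^{-2})$. In $O_1\leftarrow L\to O_2$, no variable is exposed, and the relevant residual sets $\{L,O_1\}$ and $\{L,O_1,O_2\}$ are connected. The column of $O_1$ in this graph is not matched. So excluding pure confounding costs $\exp(\Theta(\delta^{-2}))$.

**Remark 1.** The barrier does not require irregular densities. Under the conditions of Proposition 2, the cost is at least $\exp(\delta^{-c})$ even if all noise densities must be symmetric, analytic and strongly log-concave. See Appendix A.6.

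**Remark 2.** Li et al. ask how to choose between their two algorithms without knowing which noises are Gaussian. For admissible noises, no choice is statistically necessary. Given a finite list of pairs $(\mathcal G,\Theta)$ that includes the truth, keep each pair that generates a law within distance $C/(\alpha\sqrt N)$ of $\hat\mu$. By Lemma 3, with probability at least $1-\alpha$ the true pair is kept and every pair farther than twice this distance from the true law is dropped. Rivals are thus dropped at the rates of Theorem 1, taking $\mathbf S=\emptyset$ for the rival. The rule uses neither $\mathbf S$ nor $\delta$.

## 4 Trading Pure Children for Samples

Pure children cannot create a covariance difference between latent graphs that give the same latent covariance. They do reduce the noise that hides the latent distribution.

Let $\mathcal G_0\ne\mathcal G_1$ be DAGs on the same variables $L_1,\dots,L_m$. Let $\Theta_0,\Theta_1$ be compact sets of parameters that are regular when these variables are regarded as observed, and suppose that they have a tie. All $m$ noises are $\delta$-far from Gaussian. We observe only
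$$O_{jr}=L_j+e_{jr},\qquad r=1,\dots,k,$$
where the errors are admissible, have unknown and possibly different laws, and are independent of each other and of the $L_j$. Let $N_k(\delta)$ be the cost of telling $\mathcal G_0$ from $\mathcal G_1$.

**Theorem 2.** *With constants independent of $k$,*
$$c\Big(\log\frac1\delta+\frac1{k\delta^2}\Big)\le\log N_k(\delta)\le C\Big(\log\frac1\delta+\frac1{k\delta^2}\Big).$$
*The lower bound holds for all $k\ge1$, and the upper bound for $k\ge C/\delta$. In particular, $N_k(\delta)$ is bounded by a polynomial in $1/\delta$ if and only if $k=\Omega(\delta^{-2}/\log(1/\delta))$.*

Two pure children per latent variable are known to give identifiability under non-Gaussianity (Cai et al., 2019). Theorem 2 shows that no fixed number gives a polynomial worst-case cost.

## 5 Relation to Existing Work

The boundary of the last regime in Theorem 1 is essentially classical. The columns carrying non-Gaussian sources are determined up to scale (Kagan et al., 1973; Eriksson & Koivunen, 2004), and Adams et al. (2021) and Dai et al. (2026) developed the graphical consequences. What we add is the division of the identifiable pairs by cost, the split criterion, and the dependence on the number of pure children.

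Sokol et al. (2014) studied nearly Gaussian sources in square independent component analysis. Genin (2021) showed, without rates, that latent confounding can destroy the statistical decidability of causal orientation. Oh et al. (2026) proved lower bounds for models with feedback using a fixed non-Gaussian noise law. We know of no earlier classification of latent variable models by their cost in $\delta$.

Our analytic tools come from the stability theory of Gaussian characterizations. Sapogov's estimate for Cramér's theorem has the optimal order $(\log(1/\varepsilon))^{-1/2}$. In contrast, Klebanov and Yanushkyavichyus proved linear stability of Bernstein's theorem for characteristic functions. Mahvari & Kramer (2023) review both results and extend the second. These two orders correspond to our two middle regimes. Lemma 4 adapts the linear-stability argument, using a Zolotarev-type contraction, and we do not claim its idea as new.

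Proposition 3 combines the finite differences of the Darmois–Skitovich proof with normal approximation from a zero-free disc (see Dinh et al., 2021). That Gaussian smoothing hides oscillations is familiar from deconvolution (Fan, 1991), and Bobkov et al. (2015) obtained exponential losses of this kind for Cramér's theorem. Proposition 2 must also reproduce the oscillations that cannot be hidden, and the graph enters at that step. The upper bound in Theorem 2 uses a quantitative form of the identity of Kotlarski (1967).

## 6 Conclusion and Future Work

For fixed linear acyclic models with sub-Gaussian noises and compact sets of regular parameters, non-Gaussianity breaks a tie at polynomial cost exactly when the hypotheses are split. In every other identifiable case with a tie, the cost is exponential.

These are worst-case statements under a condition on Kolmogorov distance. Stronger conditions, such as lower bounds on specific cumulants, can give smaller costs. We have not determined the constant in the exponent or the dependence on the size of the graphs, and we do not claim that our test is computationally efficient.

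## A Proofs

Write $\gamma(s)=e^{-s^2/2}$. We use Esseen's inequality (Feller, 1971, XVI.3): if a mean-zero variable $X$ has characteristic function $f$, then for every $T>0$,
$$\mathrm{NG}(X)\le\frac1\pi\int_{-T}^T\frac{|f(s)-\gamma(s)|}{|s|}\,ds+\frac CT.\tag{3}$$
We also use that an even density of variance 1, bounded by $K$ times the standard normal density, is admissible. Indeed, $\mathbb E\cosh(t\xi)-1\le K(e^{t^2/2}-1)\le e^{Kt^2/2}-1$.

### A.1 Proof of Lemma 1

Each column of $A$ is a nonzero polynomial vector in $\theta$, since each vertex is observed or has an observed descendant. Parallelism of two columns is a polynomial condition. This handles (a).

In a linear model, a partial covariance vanishes for all parameters if and only if the corresponding d-separation holds (Spirtes et al., 2000). Write the noise of $v$ as a sum of two independent parts, and regard one as a new root. Its partial covariance with $O$ given $\mathbf P$ is a nonzero multiple of $y_v$. Hence $y_v$ vanishes identically outside $D$ and is a nonzero rational function on $D$. This handles (b).

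For (c), recall that d-connection is equivalent to the existence of an *active walk*: a walk, with repetitions allowed, whose colliders are in $\mathbf P$ and whose other vertices are not. Denote the new root at $v$ by $v^*$, and let $J=\{v:\alpha_v\ne0\}$. We claim that some $v\in J$ has an active walk from $v^*$ to $O$ that uses no edge from $u$ to $J\setminus\{v\}$.

Start with an active walk from $v_0^*$, for any $v_0\in J$. If it uses no edge from $u$ to $J$, we are done. Otherwise let $u\to v$ be the last such edge used. There are two cases.

1. The walk moves from $u$ to $v$. Then $v^*\to v$, followed by the rest of the walk, is as claimed.
2. The walk moves from $v$ to $u$. The walk began with a forward edge, so this run of backward edges began at a collider $z\in\mathbf P$, possibly $z=v$. Then $v^*\to v\to\dots\to z\leftarrow\dots\leftarrow v\leftarrow u$, followed by the rest of the walk, is active. The path from $v$ to $z$ avoids $u$ by acyclicity, so this walk is as claimed.

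Set $b_{uv'}=0$ for all $v'\in J\setminus\{v\}$. The sum in (c) becomes $\alpha_vb_{uv}y_v/\sigma_v$. It is not identically zero, because $v^*$ is still d-connected to $O$. Multiplying the numerators of these finitely many nonzero functions proves the lemma. □

### A.2 Proof of Lemma 2

If $v\in D$ has a latent parent $u$, then $u\in D$: replace $v^*\to v$ by $u^*\to u\to v$ in an active walk.

(1) Let $I$ be a connected component of $D$. A latent vertex in $I$ has no child in $D\setminus I$, and a latent vertex outside $I$ has no child in $I$. So the restriction of $y$ to $I$ satisfies (2), and hence so does its restriction to $D\setminus I$. Both are nonzero by regularity (b).

(2) Constant patterns clearly work. Conversely, suppose that $\chi\circ y\in\mathrm{row}(A)$, and let $u\in D$ be latent. Applying (2) to $\chi\circ y$ and to $y$ gives
$$\sum_{v\in\mathrm{Ch}(u)\cap D}(\chi_v-\chi_u)b_{uv}y_v/\sigma_v=0.$$
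By regularity (c), $\chi_v=\chi_u$ for all these $v$. Since $D$ is connected through such edges, $\chi$ is constant. □

### A.3 Proof of Lemma 3

Half-spaces have finite VC dimension, so the first term has expectation at most $C/\sqrt N$.

Let $n$ be the dimension, let $p=2n+2$, and let $\psi$ be the empirical characteristic function minus the true one. For $|\alpha|\le4$, $\partial^\alpha\psi(t)$ is an average of centered i.i.d. variables whose $p$-th moments are bounded uniformly in $t$. Hence $\mathbb E|\partial^\alpha\psi(t)|^p\le CN^{-p/2}$. It follows that
$$J=\sum_{|\alpha|\le4}\int|\partial^\alpha\psi(t)|^p(1+|t|)^{-p/2}dt$$
satisfies $\mathbb EJ\le CN^{-p/2}$. The Sobolev embedding $W^{1,p}\subset L^\infty$ on the unit ball around $t$ gives $|\partial^\alpha\psi(t)|\le C(1+|t|)^{1/2}J^{1/p}$ for $|\alpha|\le3$. Jensen's inequality completes the proof. □

### A.4 Proof of Lemma 4

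Both parts are trivial unless $\varepsilon$, respectively $d(\mu_0,\mu_1)$, is small.

(1) By Lemma 2(1) and compactness, the standardized residual of $O$ on $\mathrm{Pa}^{\mathcal G_0}(O)$, computed from $\Sigma_1$, equals $U_1+U_2$. Here $U_1,U_2$ are linear forms in $\mathbf O$ with bounded coefficients. Under $\mu_1$ they are independent and have variances at least $c$.

Now evaluate the same forms in model 0. There, the standardized residual computed from $\Sigma_0$ is $W$. Residual coefficients are smooth functions of the covariance, and $\|\Sigma_0-\Sigma_1\|\le C\varepsilon$. So $U_1+U_2-W$ has coefficients $O(\varepsilon)$. Write
$$U_1=\rho pW+Y_1,\qquad U_2=\rho qW+Y_2,\qquad p+q=1,$$
where $Y_1,Y_2$ involve only the other noises. Comparing covariances with model 1 gives
$$\rho=1+O(\varepsilon),\qquad p,q\ge c,\qquad\mathrm{Var}\,Y_1=pq+O(\varepsilon).$$
Moreover, $\eta=Y_1+Y_2$ has coefficients $O(\varepsilon)$.

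Let $h=\sqrt{pq}$, and let $Y$ be $Y_1$ standardized, with characteristic function $g$. Then $(U_1,U_2)$ differs from $(pW+hY,\ qW-hY)$ by forms with coefficients $O(\varepsilon)$. Such a perturbation changes the derivatives of order at most 3 of the joint characteristic function at $(s,t)$ by at most $C\varepsilon(1+|s|+|t|)$. The same bound applies on passing from $\mu_0$ to $\mu_1$, under which that function factorizes. Therefore
$$f(ps+qt)\,g(h(s-t))\approx f(ps)g(hs)\,f(qt)g(-ht),$$
where $\approx$ means that the difference obeys this derivative bound. For $C_0$ large, this holds on $|s|,|t|\le T/h$. Substituting $(s,s)$ and $(qs/h,-ps/h)$ gives
$$f(s)\approx f(ps)f(qs)g(hs)g(-hs),\qquad g(s)\approx g(ps)g(qs)f(hs)f(-hs).\tag{4}$$

Since $p^2+q^2+2h^2=1$, each side of (4) is the characteristic function of a standardized variable. By Taylor's theorem, the errors in (4) are at most $C\varepsilon|s|^3(1+|s|)$. The choice $f=g=\gamma$ satisfies (4) exactly. Put
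$$M=\sup_{0<|s|\le T}\frac{\max(|f-\gamma|,|g-\gamma|)(s)}{|s|^3(1+|s|)},$$
which is finite because third moments are bounded. Replacing the factors in (4) one at a time yields
$$M\le(p^3+q^3+2h^3)M+C\varepsilon\le\max(p,q)M+C\varepsilon.$$
Hence $M\le C\varepsilon$.

(2) Let $\varepsilon>0$ be any small upper bound on $d(\mu_0,\mu_1)$. The proof of (1) applies on the whole line. Let $f_j$ be the characteristic function of $U_j$ under $\mu_0$. Then
$$|f(\rho s)\,\mathbb Ee^{is\eta}-f_1(s)f_2(s)|\le C\varepsilon(1+|s|)^{1/2},$$
and $|f_1(s)|\le|f(\rho ps)|$, $|f_2(s)|\le|f(\rho qs)|$. Take $T=c/\varepsilon$, with $c$ so small that $|\mathbb Ee^{is\eta}|\ge1/2$ on $|s|\le4T$. We obtain
$$|f(s)|\le2|f(ps)||f(qs)|+C_1\varepsilon\sqrt s\qquad(1\le s\le2T).\tag{5}$$

We claim that $|f(s)|\le e^{-s}/8+C_2\varepsilon\sqrt s$ on $[4,2T]$, for a large $C_2\ge3C_1$. On $[4,4/\min(p,q)]$ this follows from (1). Beyond that interval, $ps$ and $qs$ lie in $[4,\max(p,q)s]$, so we may induct. For small $\varepsilon$ we have $x=C_2\varepsilon\sqrt s\le1/16$, and (5) gives
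$$|f(s)|\le2\Big(\frac{e^{-ps}}8+x\Big)\Big(\frac{e^{-qs}}8+x\Big)+\frac x3\le\frac{e^{-s}}{32}+\frac{5x}8+\frac x3.$$
This proves the claim.

Consequently, $|f_j(s)|\le Ce^{-c|s|}+C\varepsilon|s|^{1/2}$ on $|s|\le T$. The bound on $M$ also shows that $f_1(s)$ and $f_2(s)$ are within $C\varepsilon|s|(1+|s|)^3$ of $\gamma(\sqrt p\,s)$ and $\gamma(\sqrt q\,s)$. With $s_1=C\log(1/\varepsilon)$,
$$|f_1f_2-\gamma|(s)\le\begin{cases}C\varepsilon|s|(1+|s|)^3\big(e^{-c|s|}+\varepsilon|s|^{1/2}\big),&|s|\le s_1,\\ C\varepsilon^2|s|,&s_1<|s|\le T.\end{cases}$$
By (3), the convolution of the laws of $U_1$ and $U_2$ is within $C\varepsilon$ of the standard normal law in Kolmogorov distance. By the half-space term of $d$ and independence under $\mu_1$, it is within $3\varepsilon$ of the law of $U_1+U_2$. Thus $\mathrm{NG}(\rho W+\eta)\le C\varepsilon$.

It remains to remove $\eta$. Let $\Delta(x)=\Pr(\rho W\le x)-\Pr(Z\le x)$, $B=\sup|\Delta|$ and $r=2\sqrt{\mathrm{Var}\,\eta}$. We have $|\mathbb E\Delta(x-\eta)|\le C\varepsilon$ for all $x$, and $\Pr(|\eta|\le r)\ge3/4$. If $\sup\Delta=B$, then the inequality $\Delta\ge\Delta(x)-r$ on $[x,x+2r]$ gives
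$$\sup_x\mathbb E\Delta(x+r-\eta)\ge B/2-r.$$
The case $\inf\Delta=-B$ is symmetric. So $B\le C\varepsilon$, and rescaling by $\rho$ changes this by $O(\varepsilon)$. □

### A.5 Proof of Proposition 1

If the hypotheses are split, Lemma 4(2) puts them at distance at least $c\delta$. Section 3.1 gives the upper bound.

For the lower bound, fix a tie. Take a bounded, continuous, even function $\zeta\not\equiv0$ with $\mathbb E\zeta(Z)=\mathbb EZ^2\zeta(Z)=0$. Give every noise the density $1+C\delta\zeta$ relative to the standard normal law. It is admissible for small $\delta$, and has non-Gaussianity at least $\delta$ if $C$ is large. Both observed laws have Kullback–Leibler divergence $O(\delta^2)$ from $\mathcal N(0,\Sigma)$. By Pinsker's inequality, their $N$-fold products are within $C\delta\sqrt N$ in total variation. A successful test requires this distance to be at least $1/3$. □

### A.6 Proof of Proposition 2

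Fix a tie with covariance $\Sigma$, and let $\lambda$ be large.

*Step 1: frequencies.* For each $i$ and each $v\in\mathbf S_i$, introduce an index $\ell$ and define a vector $y^\ell$ in each of the two models.

- If $v$ is exposed in $\mathcal G_i$, let $w_\ell^\top\mathbf O$ be its residual on its parents in $\mathcal G_i$. The vector $w_\ell$ depends only on $\Sigma$. Put $y^\ell=A^\top w_\ell$ in each model, and call $\ell$ *shared*.
- Otherwise, let $y^\ell$ be the coordinate vector of $v$ in model $i$, and zero in the other model.

In either model, for $\chi\in\{0,\pm1\}^{\mathrm{supp}\,y^\ell}$,
$$\chi\circ y^\ell\in\mathrm{row}(A)\iff\chi=0,\ \text{ or }\ \ell\text{ is shared and }\chi\equiv\pm1.\tag{6}$$
For a shared index, $y^\ell$ has a single nonzero entry in model $i$, and Lemma 2(2) applies in the other model. For the remaining indices, (6) follows from (2), since $v$ is latent or has a latent parent.

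Choose numbers $\omega_\ell>0$ such that, in both models and for all patterns $(\chi^\ell)_\ell$:

- (i) $\sum_\ell\omega_\ell\,\chi^\ell\circ y^\ell$ lies in $\mathrm{row}(A)$ only if every summand does;
- (ii) a coordinate of this sum vanishes only if it vanishes in every summand.

Such numbers exist, because each violation confines $\omega$ to one of finitely many proper subspaces.

*Step 2: noises.* In each model, set
$$M_v(x)=\prod_{\ell:\,y^\ell_v\ne0}\big(1+2\beta_\ell\cos(\lambda\omega_\ell y^\ell_vx)\big),\qquad\beta_\ell=\beta^{1/|\mathrm{supp}\,y^\ell|}.$$
The constant $\beta\in(0,1)$ is the same in both models, and so small that $1/2\le M_v\le(1+K)/2$. By (ii), both $\mathbb EM_v(Z)$ and $\mathbb EZ^2M_v(Z)$ equal $1+O(e^{-c\lambda^2})$.

Since $\mathbb E\cos Z\ne0$ and $\mathbb EZ^2\cos Z=0$, there are $m_0,m_1=O(e^{-c\lambda^2})$ for which $M_v(x)-m_0-m_1\cos x$, taken as a density relative to the standard normal law, has mass 1 and variance 1. Give $\xi_v$ this law. It is even and admissible.

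Let $v\in\mathbf S_i$ have index $\ell$. In model $i$, put $\Omega=\lambda\omega_\ell y_v^\ell$ and $\zeta(x)=\cos(\Omega x)e^{-x^2/2}$. Expand $M_v$ into complex exponentials. Every term contributes nonnegatively to $\mathbb E\zeta(Z)M_v(Z)$, and the terms of frequency $\pm\Omega$ contribute at least $\beta/\sqrt2$. Also $\mathbb E\zeta(Z)=O(e^{-c\lambda^2})$. Integration by parts gives
$$\beta/\sqrt2-Ce^{-c\lambda^2}\le\mathbb E\zeta(\xi_v)-\mathbb E\zeta(Z)\le\mathrm{NG}(\xi_v)\int|\zeta'|\le C\lambda\,\mathrm{NG}(\xi_v).\tag{7}$$
So $\mathrm{NG}(\xi_v)\ge\delta$ when $\lambda=c/\delta$.

*Step 3: observed laws.* Up to $O(e^{-c\lambda^2})$ in total variation, the noise vector has the following density relative to a standard normal vector $\mathbf Z$:
$$\prod_vM_v(x_v)=\sum_\chi\Big(\prod_\ell\beta_\ell^{\|\chi^\ell\|_1}\Big)e^{i\lambda\nu_\chi^\top x},\qquad\nu_\chi=\sum_\ell\omega_\ell\,\chi^\ell\circ y^\ell.$$
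Here $\ell$ runs over the indices with $y^\ell\ne0$. The image of this measure under $A$ has, relative to $\mathcal N(0,\Sigma)$, the density obtained by conditioning on $A\mathbf Z=o$. If $\nu=A^\top t+\nu^\perp$ with $A\nu^\perp=0$, then
$$\mathbb E\big[e^{i\lambda\nu^\top\mathbf Z}\mid A\mathbf Z=o\big]=e^{i\lambda t^\top o}\,e^{-\lambda^2|\nu^\perp|^2/2}.\tag{8}$$
All terms with $\nu_\chi\notin\mathrm{row}(A)$ are therefore $O(e^{-c\lambda^2})$, uniformly in $o$. By (i) and (6), the other terms sum to
$$\prod_{\ell\text{ shared}}\big(1+2\beta\cos(\lambda\omega_\ell w_\ell^\top o)\big).$$
This expression is the same in both models. Hence the two laws are within $Ce^{-c\lambda^2}$ in total variation. □

For Remark 1, take instead $\beta=\lambda^{-3m}$, where $m$ bounds the number of vertices. Then $\beta_\ell\le\lambda^{-3}$, so each log-density has second derivative $-1+O(1/\lambda)$. Inequality (7) gives $\mathrm{NG}(\xi_v)\ge c\lambda^{-3m-1}$, and Step 3 is unchanged.

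### A.7 Proof of Proposition 3

**No matched tie.** Let the laws satisfy $d(\mu_0,\mu_1)\le\varepsilon$, with $\varepsilon>0$ small. Then $\|\Sigma_0-\Sigma_1\|\le C\varepsilon$. By compactness, after possibly exchanging the models, there is $v\in\mathbf S_0$ such that the line of $a_v$ makes an angle at least $c$ with every column of $A_1$. By regularity (a), each column of $A_0$ is either parallel to $a_v$ or also makes an angle at least $c$ with that line.

*Step 1: eliminating the other noises.* List the columns of both matrices that are not parallel to $a_v$ as $x_1,\dots,x_r$. Each contributes to $\varphi_0(t)$ or $\varphi_1(t)$ a factor that depends only on $x_j^\top t$. The remaining factors of $\varphi_0$ have the form $F(a_v^\top t)$, and $F$ contains the characteristic function $f$ of $\xi_v$ as a factor. By admissibility, all these functions are entire and bounded by $e^{C|z|^2}$.

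Choose bounded vectors $t_j$ with $x_j^\top t_j=0$ and $a_v^\top t_j=1$. For $I\subset\{1,\dots,r\}$, put $t_I=\sum_{j\in I}t_j$. Let $\psi^{\rm ev}(z)$ and $\psi^{\rm od}(z)$ be the products of $\psi(zt_I)$ over the sets $I$ of even and of odd size. If $\psi$ depends only on $x_j^\top t$, then adding or removing $j$ shows that $\psi^{\rm ev}=\psi^{\rm od}$. Therefore
$$\varphi_0^{\rm ev}\varphi_1^{\rm od}-\varphi_0^{\rm od}\varphi_1^{\rm ev}=RQ,\qquad Q(z)=\prod_{|I|\text{ even}}F(|I|z)-\prod_{|I|\text{ odd}}F(|I|z),$$
where $R$ is entire and $R(0)=1$. Both $|R|$ and $|RQ|$ are at most $2e^{C|z|^2}$. For real $z$, the left side gives $|RQ|\le C\varepsilon(1+|z|)$.

*Step 2: a zero-free disc.* Let $T\ge1$. Apply the two-constants theorem to $RQ$ on the upper and lower halves of the disc $|z|<4T$. The real diameter has harmonic measure at least an absolute constant at every point with $|z|\le2T$. Hence
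$$\log|RQ|\le-c\log(1/\varepsilon)+CT^2\quad\text{on }|z|=2T.$$
On this circle, $CT^2-\log|R|$ is nonnegative. Its mean is at most $CT^2$, because $R(0)=1$. At points with $|z|\le T$, the Poisson kernel of the circle is at most 3. Subharmonicity of $\log|Q|$ now gives
$$\log|Q(z)|\le-c\log(1/\varepsilon)+CT^2\qquad(|z|\le T).\tag{9}$$

Suppose that $F$ has a zero in $|z|\le T$, and let $z_0$ be one of least modulus. Harnack's inequality for $CT^2-\log|F|$ on $|z|<|z_0|$ gives $\log|F(jz_0/r)|\ge-CT^2$ for $0\le j<r$. In $Q(z_0/r)$, the product containing the full index set vanishes, and the other product has only factors with $j<r$. So $\log|Q(z_0/r)|\ge-CT^2$.

This contradicts (9) for $T=c\sqrt{\log(1/\varepsilon)}$ with $c$ small. For this $T$, therefore, $f$ has no zero in $|z|\le T$.

*Step 3: normal approximation.* On this disc, $\mathrm{Re}\log f\le KT^2/2$. By Carathéodory's inequality, the $j$-th Taylor coefficient of $\log f$ has modulus at most $KT^{2-j}$. For $|s|\le T/(8K)$, it follows that
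$$|\log f(s)+s^2/2|\le2K|s|^3/T\le s^2/4,$$
and so $|f(s)-\gamma(s)|\le2K|s|^3e^{-s^2/4}/T$. By (3), $\delta\le\mathrm{NG}(\xi_v)\le C/T$. Thus $\varepsilon\ge\exp(-C\delta^{-2})$, and Section 3.1 gives the upper bound.

**A matched tie.** Consider each pair of parallel columns, $a_v$ of $A_0$ and $a'_{v'}$ of $A_1$. Take a unit vector $e$ in their common direction and a fresh symmetric sign $\zeta$. Put the term $\tau\zeta/(e^\top a_v)$ into $\xi_v$, and the term $\tau\zeta/(e^\top a'_{v'})$ into $\xi'_{v'}$. For a small fixed $\tau>0$, complete every noise to variance 1 with an independent Gaussian term.

In both models, $\mathbf O$ is $\tau\sum\zeta e$ plus an independent Gaussian vector with covariance $\Sigma-\tau^2\sum ee^\top$. The two laws coincide, and all noises are admissible. Each noise in $\mathbf S_i$ contains a sign term, so it has a negative fourth cumulant. Its non-Gaussianity is thus a positive constant. □

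### A.8 Proof of Theorem 1

The first row was proved in Section 3.1, and the second is Proposition 1. Two laws at total variation distance $\varepsilon$ require at least $1/(3\varepsilon)$ samples. So Propositions 2 and 3 give the third and fourth rows. The conditions are exhaustive. Only the second and fourth could overlap, and they do not, since one gives a finite cost and the other an infinite one. □

### A.9 Proof of Theorem 2

**Lower bound.** Take all errors to be standard normal. The bound $N_k(\delta)\ge c\delta^{-2}$ holds even if the $L_j$ are observed, by Proposition 1.

For the exponential term, the averages of the $k$ children are sufficient statistics. Their mixing matrix is $[A,\ k^{-1/2}I]$. Fix a tie, and give each latent noise the law of Appendix A.6 with $M_v(x)=1+2\beta\cos(\lambda x)$ and $\lambda=c/\delta$. The nonzero frequency vectors are $\nu=(\chi,0)$ with $\chi\in\{0,\pm1\}^m$, and
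$$|\nu^\perp|^2=\min_t\big(|\chi-A^\top t|^2+|t|^2/k\big)\ge c/k.$$
By (8), both laws are within $C\exp(-c/(k\delta^2))$ of $\mathcal N(0,\Sigma+I/k)$ in total variation. Averaging the logarithms of the two lower bounds gives the claim.

**Upper bound.** Let $\varphi_i$ now be the characteristic function of $(L_1,\dots,L_m)$ in model $i$.

*Step 1: the latent laws differ.* Some edge $u\to v$ lies in one graph only, say $\mathcal G_1$. Regard all $L_j$ as observed. Then the residual set of $(v,\mathrm{Pa}^{\mathcal G_0}(v))$ in $\mathcal G_1$ contains $u$ and $v$, and there are no edges with a latent tail. So Lemma 4 applies.

Choose $T_1=C/\delta$ so that the last term of (3) is at most $\delta/2$. Let $T=C_0T_1+1$ and $B=\sup_{|t|\le T}|\varphi_0-\varphi_1|$. Fourth derivatives are bounded, so the Landau–Kolmogorov inequality bounds all derivatives of $\varphi_0-\varphi_1$ of order at most 3 by $CB^{1/4}$ on $|t|\le T-1$. Lemma 4(1) and (3) give $\delta/2\le CB^{1/4}T_1^4$. Hence
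$$B\ge c\delta^{20}.\tag{10}$$

*Step 2: removing the errors.* Assume that $k'=\lfloor k/2\rfloor\ge T+1$, which holds for $k\ge C/\delta$. Average two disjoint groups of $k'$ children to obtain $Y_j=L_j+\eta_j$ and $Y'_j=L_j+\eta'_j$. A standardized variable has a characteristic function of modulus at least $1-s^2/2\ge e^{-s^2}$ on $|s|\le1$. So those of $\eta_j$ and $\eta_j'$ have modulus at least $e^{-s^2/k'}$ on $|s|\le T+1$.

Let $\varepsilon>0$ bound the distance $d$ between the two laws of $(Y,Y')$. Put
$$\kappa=e^{-CT^2/k},\qquad\tau=(\varepsilon T/\kappa)^{1/2}.$$
We show that $T\tau\ge c\delta^{20}$, and we may assume that $T\tau$ is small.

Fix $j$. In model $i$, let $\Phi_i$ and $\alpha_i$ be the characteristic functions of $(Y_j,Y_j')$ and $\eta_j$. For $|s|\le T$ and $|h|\le\tau$,
$$\frac{\Phi_i(s+h,-s)}{\Phi_i(s,-s)}=\mathbb E_ie^{\mathrm ihL_j}\,\frac{\alpha_i(s+h)}{\alpha_i(s)}=\big(1+O(\tau^2)\big)\frac{\alpha_i(s+h)}{\alpha_i(s)}.$$
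At these arguments, $|\Phi_i|\ge\kappa/2$ and $|\Phi_0-\Phi_1|\le C\kappa\tau^2$. So $\alpha_0/\alpha_1$ changes by a factor $1+O(\tau^2)$ over each step of length at most $\tau$. Starting from $s=0$, we obtain $\alpha_0/\alpha_1=1+O(T\tau)$ on $[-T,T]$.

The characteristic function of $Y$ is $\varphi_i$ times the product of these error functions over $j$. On $|t|\le T$, that product has modulus at least $\kappa$. Dividing by it gives $B\le CT\tau$. With (10), this proves $T\tau\ge c\delta^{20}$, and hence $\varepsilon\ge c\kappa\delta^{43}$.

The moments of $(Y,Y')$ are bounded uniformly in $k$. Lemma 3 therefore yields
$$N_k(\delta)\le C\delta^{-86}\exp\big(C/(k\delta^2)\big).$$
The last sentence of the theorem follows because $\delta^{-2}/\log(1/\delta)$ grows faster than $1/\delta$. □
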